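# Asymptotic Minimum Cost of Sufficient Control in Locally Tree-like Expanding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-cost sufficient control asks for $M$ driver nodes and $T$ target nodes such that steering the targets in time $t_f$ costs as little as possible. The problem is NP-hard. We solve it asymptotically for sparse, locally tree-like directed networks with an expanding giant component, light-tailed degrees, and edge weights bounded away from zero and infinity. Directed Erdős–Rényi networks of any mean out-degree above one belong to this class. Let $T/N$ tend to a constant below the fraction of the $N$ nodes that disjoint cycles can cover, and let $k=T/M$. As $N\to\infty$ and then $k\to\infty$, the minimum cost is
$$N\left(\frac{(4+o(1))\,k}{e\,t_f\,g}\right)^{2k},$$
where $g$ is given by an entropy-regularized network flow problem. The first nodes of any $M$ disjoint $k$-node paths in the giant component attain this cost, with suitably chosen targets. Evenly divided control paths therefore give an asymptotically optimal placement of the drivers. The constant $g$ is explicit for unweighted regular networks.

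## 1. Introduction

Structural controllability theory determines from the topology alone how many inputs a network needs [2]. It does not determine how much energy the inputs must spend. Li *et al.* [1] posed both questions for *sufficient control*, in which a prescribed number $T$ of nodes must be controlled and the designer may choose them. They reduced the first question to a minimum-cost flow. For the second they proposed the Evenly Divided Control Paths (EDCP) heuristic. It places the $M$ drivers at the heads of paths of about $T/M$ nodes and prices each path as an isolated string. This ignores all other edges, and no guarantee was given for the placement or for the price.

Several scaling laws for control energy are known from simulations and model calculations. The energy rises steeply with the number of nodes per driver [3], the number of targets [4], and the length of the longest control chain [5]. For one driver and one target, Klickstein and Sorrentino showed that redundant paths lower it [6]. Rigorous bounds have been derived from the spectrum and from network partitions [7, 8], and sharp rates are known for a fixed system as $t_f\to0$ [9, 10]. To our knowledge, none of these results determines the optimum over drivers and targets in a large sparse directed network at a fixed horizon.

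We determine this optimum when the network is large and each driver serves many targets. The contributions are as follows.

- For networks satisfying conditions (C1)–(C3) below, and target fractions below the cycle-cover fraction, we find the minimum cost up to a factor $e^{o(k)}$, where $k=T/M$. The cost grows like $(k!)^2$ times an exponential. The network enters only through a concave maximization over flows.
- In the same regime, evenly divided control paths in the giant component give optimal drivers to this accuracy. No genericity of the weights is assumed.
- The lower bound on the cost rests on an inequality valid for every system matrix and input matrix of bounded norm.
- We verify the conditions for all supercritical directed Erdős–Rényi (ER) networks. For unweighted random regular networks we evaluate the formula, and find that the isolated-string price is too high by a factor exponential in $k$.

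The proofs use several existing ideas. Layered graphs were used for generic ranks by Poljak [11]. Our entropy is the Bethe entropy of matchings, and its derivation from graph covers follows Vontobel [12]. We also use the random signs of Godsil and Gutman [13], volume sampling [15], and the extraction of expanders by pruning (see [16]).

Section 2 gives the definitions. Section 3 states the main theorem and derives it from intermediate results, which are proved in the appendices. Section 4 treats random networks, and Section 5 concludes.

## 2. Control Cost and Network Flow

### 2.1. Control Cost

Consider $\dot{\mathbf x}=A\mathbf x+B\mathbf u$ with $A\in\mathbb R^{N\times N}$. Each nonzero entry $a_{vu}$ is the weight $a_e$ of an edge $e=(u,v)$. For a driver set $D$, the matrix $B$ consists of the columns of the identity indexed by $D$. Fix $t_f>0$ and put
$$W=\int_0^{t_f}e^{At}BB^{\mathsf T}e^{A^{\mathsf T}t}\,dt,\qquad X=e^{At_f}e^{A^{\mathsf T}t_f}.$$
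The cost in [1] is the expected energy needed to bring a target set $S$ to the origin when $\mathbb E[\mathbf x(0)\mathbf x(0)^{\mathsf T}]=I$:
$$J(D,S)=\operatorname{tr}\big[(W_{SS})^{-1}X_{SS}\big].$$
It is infinite if $W_{SS}$ is singular. Let
$$J(D)=\min_{|S|=T}J(D,S),\qquad J^*=\min_{|D|=M}J(D).$$
We write $s_i(A,B)^2$ for the $i$th largest eigenvalue of $W$, and $\sigma_i$ for singular values. Throughout,
$$c_j=\frac{(t_f/4)^j}{j!}.$$

### 2.2. The Class of Networks

We consider a sequence of networks with $N\to\infty$. Let $d(v)$ be the total degree of $v$. The constants $a\ge1$ and $C_0$ do not depend on $N$.

**(C1) Weights and degrees.** Every edge has $1/a\le|a_e|\le a$. For each fixed $s>0$, $\sum_ve^{s\,d(v)}=O(N)$.

**(C2) Local tree structure.** For each fixed $r$, only $o(N)$ nodes lie on cycles of length at most $r$ in the underlying undirected multigraph. Loops and antiparallel pairs count as cycles.

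**(C3) Expanding giant component.** There is a strongly connected component $V_0$ with $|V_0|\ge N/C_0$ such that:

a) For each small fixed $\delta>0$ and all large $N$, every partition of $V_0$ into two parts of size at least $\delta N$ has at least $\delta^{C_0}N$ edges in each direction.

b) The number of nodes outside $V_0$ that are midpoints of directed walks of length $2r$ is at most $(\epsilon(r)+o(1))N$, where $\epsilon(r)\to0$ as $r\to\infty$.

By b), only $o(N)$ nodes outside $V_0$ lie on directed cycles.

### 2.3. Network Flow and Its Entropy

For $f\ge0$ on the edges, let $f^+(v)$ and $f^-(v)$ be the total flow out of and into $v$. Let $\mathcal F$ be the set of such $f$ with $f^\pm\le1$. We write $|\cdot|$ for the $\ell^1$ norm and call $|f|$ the *mass* of $f$. A *circulation* has $f^+=f^-$. By flow integrality, the largest mass $N_c$ of a circulation in $\mathcal F$ is the largest number of nodes covered by disjoint directed cycles.

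Put $\eta(p)=-p\log p+(1-p)\log(1-p)$, and define
$$H(f)=\sum_e\big[f_e\log a_e^2+\eta(f_e)\big]-\frac12\sum_v\big[\eta(f^+(v))+\eta(f^-(v))\big],$$
$$\Psi(n)=\max\{H(f):\ f\in\mathcal F,\ f^+=f^-,\ |f|=n\},\qquad 0\le n\le N_c. \tag{1}$$

**Lemma 1** ([12]). *The function $\sum_i\eta(p_i)$ is concave on the probability simplex.*

**Remark 1.** Apply Lemma 1 to the flows leaving a node together with its unused capacity, and likewise to the flows entering it. Since $\eta(1-p)=-\eta(p)$, this shows that $H$ is concave on $\mathcal F$. Hence (1) is a convex optimization problem and $\Psi$ is concave.

The function $\eta$ is $\frac12$-Hölder and there are $O(N)$ edges. Therefore
$$|H(f)-H(f')|=O\big(\sqrt{N|f-f'|}\big),\qquad |\Psi(n)-\Psi(n')|=O\big(\sqrt{N|n-n'|}\big). \tag{2}$$
The second estimate holds for $n,n'\le\alpha'N$ with any fixed $\alpha'<\liminf N_c/N$. It follows from the first by mixing an optimizer with zero or with a circulation of mass $N_c$.

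## 3. Minimum Cost of Sufficient Control

Fix $\alpha\in(0,1]$. For an integer $k$, put
$$M=\lfloor\alpha N/k\rfloor,\qquad T=kM,\qquad \Delta=\log k.$$
Unless stated otherwise, assertions hold for all large $k$ and all $N\ge N_0(k)$. The symbol $\varepsilon_k$ denotes a quantity that is independent of $N$ and tends to zero with $k$. The constant $c>0$ and the constants in $O(\cdot)$ are independent of $k$ and $N$. All of these may change from line to line.

### 3.1. Main Result

**Theorem 1.** *Assume (C1)–(C3).*

*a) If $\alpha<\liminf N_c/N$, then*
$$\left|\log\frac{J^*}{N}-2k\log\frac{4k}{e\,t_f}+\frac{\Psi(T)}{M}\right|\le\varepsilon_kk. \tag{3}$$

*b) For the same $\alpha$, the component $V_0$ contains $M$ disjoint directed paths of $k$ nodes each. If $D$ is the set of first nodes of any such family, then (3) also holds with $J(D)$ in place of $J^*$.*

*c) If $\alpha>\limsup N_c/N$, then $J^*=\infty$.*

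Equation (3) is the formula in the abstract, with $g=\exp(\Psi(T)/2T)$.

**Remark 2.** An isolated $k$-node string with unit weights costs $(4k/et_f)^{2k}e^{o(k)}$; see Appendix A. Pricing each path as such a string thus captures the factorial growth and misses the factor $g^{-2k}$.

**Remark 3.** Replacing $A$ by $A-\nu I$ for a fixed $\nu$ changes every $J(D,S)$ by a bounded factor. The theorem therefore extends to uniformly damped nodes.

### 3.2. A Bound for Every Placement of the Inputs

The following inequality needs none of (C1)–(C3).

**Theorem 2.** *Fix $a\ge1$ and $t_f>0$, and let $k$ be large. Let $N\ge kM$, $A\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{N\times M}$ be arbitrary, with $\|A\|\le a\log k$ and $\|B\|\le1$. For $\rho\in[1/a,a]$ and integers $1\le m\le\sqrt k$,*
$$\log s_{kM}(A,B)\le\log(c_k\rho^k)+\frac1{mM}\sum_i\log^+\frac{\sigma_i(A^m)}{\rho^m}+\varepsilon_kk,$$
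*where $\varepsilon_k$ depends only on $k$, $a$ and $t_f$.*

*Proof.* See Appendix A. ∎

To meet the norm condition, let $A^\circ$ be obtained by deleting all edges at nodes of degree greater than $\Delta$. Then $\|A^\circ\|\le a\Delta$. By (C1), at most $k^{-5}N$ edges are deleted.

**Lemma 2.** *Under (C1), $\operatorname{tr}X$ and $\operatorname{tr}X^{-1}$ are $O(N)$. For every driver set and all $i\le N-M$,*
$$s_{i+M}(A,B)\le s_i(A^\circ,B)+e^{-k^2},$$
*and the same holds with $A$ and $A^\circ$ exchanged.*

*Proof.* See Appendix B. ∎

### 3.3. Converting the Control Problem into a Flow Problem

Let $D_0,\dots,D_n$ be node sets with input matrices $B_0,\dots,B_n$, and let $w_0,\dots,w_n>0$. Put
$$K=\big[\sqrt{w_0}\,B_0,\ \sqrt{w_1}\,AB_1,\ \dots,\ \sqrt{w_n}\,A^nB_n\big].$$
A *dynamic flow* consists of $f_1,\dots,f_n\in\mathcal F$ and injections $z_j\ge0$ supported on $D_j$, such that
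$$f_j^+=f_{j+1}^-+z_j\quad(1\le j\le n),\qquad f_1^-+z_0\le1,$$
where $f_{n+1}=0$. The index $j$ counts the steps that remain. The *value* of the dynamic flow is
$$\sum_{j=1}^nH(f_j)+\sum_{j=0}^n|z_j|\log w_j.$$

**Lemma 3.** *Suppose that (C2) holds and that $n$, the $w_j$, the degrees and the edge weights stay bounded as $N\to\infty$. For large $N$, $\log\det(I+KK^{\mathsf T})$ differs from the maximum value of a dynamic flow by at most an absolute constant times $N+\sum_j|D_j|$.*

The next lemma shows that expansion lets us turn approximate circulations into exact ones.

**Lemma 4.** *Assume (C1) and (C3). There are constants $C_1,\kappa>0$ such that the following hold, with $\delta>0$ small and fixed and $N$ large.*

*a) There is $R_\delta\subseteq V_0$ with $|V_0\setminus R_\delta|\le2\delta N$ such that every zero-sum function $b$ supported on $R_\delta$ equals $f^+-f^-$ for some flow $f\ge0$ in $V_0$ with $f^\pm\le\delta^{-C_1}\|b\|_\infty$.*

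*b) Let $f\in\mathcal F$ be supported in $V_0$ with $|f^+-f^-|\le\delta N$, and let $F$ be a set of at most $\delta N$ nodes. There is a circulation $\tilde f\in\mathcal F$ in $V_0$ with $|\tilde f-f|=O(\delta^\kappa N)$ and $\tilde f^+\le\delta^\kappa$ on $F$.*

*c) Let $m=\lfloor k^{1/3}\rfloor$, and let $f_1,\dots,f_m$ be a dynamic flow with $z_j=0$ for $j<m$. Its average $\bar f$ is within $\ell^1$ distance $\varepsilon_kN$ of a circulation in $\mathcal F$.*

Both lemmas are proved in Appendix B.

### 3.4. Evenly Divided Control Paths

**Theorem 3.** *Assume (C1)–(C3) and $\alpha<\liminf N_c/N$. If $D$ consists of the first nodes of $M$ disjoint $k$-node paths in $V_0$, then*
$$\log s_{T+M}(A,B)\ge\log c_k+\frac{\Psi(T)}{2M}-\varepsilon_kk.$$

*Proof.* See Appendix C. ∎

This leads to the following selection rule.

**Algorithm 1.**

1. Find disjoint directed cycles covering $N_c$ nodes, by a minimum-cost circulation.
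2. Cut the cycles in $V_0$ into $k$-node paths. Keep $M$ of them, and let $D$ be their first nodes.
3. Let $\Pi$ be the orthogonal projection onto $T+M$ leading eigenvectors of $W$. Draw a set $S$ of $T$ nodes with probability proportional to $\det\Pi_{SS}$.

Step 2 is the even-division rule of [1], applied to actual paths of the giant component. Step 3 differs from EDCP, which takes the nodes of the paths as targets. We make no claim about that choice of targets.

### 3.5. Proof of Theorem 1

Put $s_*=c_ke^{\Psi(T)/2M}$. By Stirling's formula, (3) says that $J^*=Ns_*^{-2}e^{\pm\varepsilon_kk}$.

*Existence of the paths.* Among the cycles in Step 1, those outside $V_0$ or shorter than $k^2$ cover $o(N)$ nodes. Cutting the others wastes at most a fraction $1/k$ of their nodes. At least $M$ paths are therefore obtained.

*Upper bound.* Let $D$ be as in b). The sum of the principal $T\times T$ minors of a matrix is the $T$th elementary symmetric function of its eigenvalues. Thus $\sum_S\det\Pi_{SS}=\binom{T+M}{T}$. Differentiating this sum for $\Pi+tX$ at $t=0$, in an eigenbasis of $\Pi$, gives
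$$\sum_{\det\Pi_{SS}>0}\det\Pi_{SS}\,\operatorname{tr}\big[(\Pi_{SS})^{-1}X_{SS}\big]\le\binom{T+M}{T-1}\operatorname{tr}X.$$
The ratio of the two binomial coefficients is $T/(M+1)\le k$. Since $W\succeq s_{T+M}^2\Pi$, Lemma 2 and Theorem 3 give
$$J^*\le J(D)\le\mathbb E\,J(D,S)\le\frac{k\operatorname{tr}X}{s_{T+M}^2}\le Ns_*^{-2}e^{\varepsilon_kk}.$$

*Lower bound.* Let $D$ be any set of $M$ drivers. Choose $\rho$ so that $2\log\rho$ is a supergradient of $\Psi$ at $T$. Then $\log\rho=O(1)$, because $|\Psi|=O(N)$ and $T$ is at distance at least $cN$ from both $0$ and $N_c$.

Let $m=\lfloor k^{1/3}\rfloor$. Apply Lemma 3 to $K=\rho^{-m}(A^\circ)^m$, and let $\bar f$ be the average of an optimal dynamic flow. By concavity of $H$, Lemma 4c) and (2),
$$\frac2m\sum_i\log^+\frac{\sigma_i((A^\circ)^m)}{\rho^m}\le H(\bar f)-2|\bar f|\log\rho+O(N/m)\le\Psi(T)-2T\log\rho+\varepsilon_kN.$$
Now apply Theorem 2 to $A^\circ$, with $k-3$ in place of $k$ and a larger constant $a$. Together with Lemma 2 this gives $s_{T-2M}(A,B)\le s_*e^{\varepsilon_kk}$.

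As quadratic forms, $W\le s_{T-2M}^2$ on a subspace of codimension less than $T-2M$, and $X\ge M/\operatorname{tr}X^{-1}$ on a subspace of codimension less than $M$. For every $S$ of size $T$, both inequalities hold on some $M$-dimensional subspace of $\mathbb R^S$. Hence
$$J(D,S)\ge\frac{M^2}{s_{T-2M}^2\operatorname{tr}X^{-1}}\ge Ns_*^{-2}e^{-\varepsilon_kk}.$$
This proves a) and b).

*Part c).* With the same $m$, we have $\operatorname{rank}W\le mM+\operatorname{rank}A^m$. By Lindström's lemma, recalled in Appendix B, a nonzero minor of $A^m$ of order $r$ yields a dynamic flow of mass $r$ as in Lemma 4c). Hence $\operatorname{rank}W\le N_c+\varepsilon_kN<T$. ∎

## 4. Results on Random Networks

**Theorem 4.** *Fix $\mu>1$, and let each ordered pair of distinct nodes be an edge independently with probability $\mu/N$. Let the weights be arbitrary, possibly depending on the graph, with $1/a\le|a_e|\le a$. Then each requirement in (C1)–(C3) holds with probability tending to one, with constants depending only on $\mu$ and $a$.*

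*Proof.* See Appendix D. ∎

For fixed $k$, the proof of Theorem 1 uses only finitely many of these requirements. Parts a) and b) therefore hold with high probability in ER networks whenever, for some $\alpha'>\alpha$, $N_c\ge\alpha'N$ with high probability. This range of $\alpha$ is nonempty for every $\mu>1$ [18]. As $\mu\to\infty$ it contains all $\alpha<1-(2+o(1))e^{-\mu}$ [19].

**Corollary 1.** *Let all in- and out-degrees equal $d\ge2$, and let all weights be $\pm1$. Assume (C2), and assume that the underlying undirected graphs have edge expansion bounded away from zero. For every $\alpha\in(0,1)$, as $N\to\infty$ and then $k\to\infty$,*
$$J^*=N\left(\frac{(4+o(1))k}{e\,t_f\,g}\right)^{2k},\qquad g^2=d\left(1-\frac\alpha d\right)^{(d-\alpha)/\alpha}(1-\alpha)^{-(1-\alpha)/\alpha}.$$

*Proof.* Every cut has equally many edges in the two directions, so (C3) holds with $V_0$ the whole node set. The flow $f\equiv1/d$ shows that $N_c=N$. At $f\equiv T/(dN)$ the gradient of $H$ is constant over the edges, so this flow is optimal in (1). Hence $\Psi(T)/N\to d\,\eta(\alpha/d)-\eta(\alpha)$, which gives the formula. ∎

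The assumptions hold with high probability for the union of $d$ random permutations, conditioned to have no loops or repeated edges [20]. For $d=3$ and $\alpha=1/2$ we get $g^2=6(5/6)^5\approx2.41$. Controlling half of such a network is cheaper than controlling $M$ isolated strings by the factor $(g^2+o(1))^k$.

## 5. Conclusion

Under (C1)–(C3), the cost of sufficient control with few drivers is the cost of isolated strings multiplied by $e^{-\Psi(T)/M+o(k)}$, for target fractions below the cycle-cover fraction. Evenly divided control paths supply drivers that attain it. The feasible flows of [1], which decide how many nodes can be controlled, thus also determine the cost once their entropy is included.

The result is asymptotic, and the error terms in the proof decay slowly. It does not cover bounded $T/M$, power-law degrees, or heterogeneous self-loops.

## References

[1] X. Li, G. Li, L. Gao, B. Li, G. Xiao, Sufficient control of complex networks, arXiv:2303.05772.

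[2] Y.-Y. Liu, J.-J. Slotine, A.-L. Barabási, Controllability of complex networks, Nature 473 (2011).

[3] G. Yan et al., Spectrum of controlling and observing complex networks, Nat. Phys. 11 (2015).

[4] I. Klickstein, A. Shirin, F. Sorrentino, Energy scaling of targeted optimal control of complex networks, Nat. Commun. 8 (2017).

[5] Y.-Z. Chen, L. Wang, W. Wang, Y.-C. Lai, The paradox of controlling complex networks: control inputs versus energy requirement, arXiv:1509.03196.

[6] I. Klickstein, F. Sorrentino, Control distance and energy scaling of complex networks, arXiv:1808.07146.

[7] F. Pasqualetti, S. Zampieri, F. Bullo, Controllability metrics, limitations and algorithms for complex networks, IEEE Trans. Control Netw. Syst. 1 (2014).

[8] A. Olshevsky, Eigenvalue clustering, control energy, and logarithmic capacity, Systems Control Lett. 96 (2016).

[9] T. I. Seidman, How violent are fast controls?, Math. Control Signals Systems 1 (1988).

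[10] E. Trélat, E. Zuazua, Optimal actuator design across ranks and control horizons, arXiv:2609.37081.

[11] S. Poljak, On the generic dimension of controllable subspaces, IEEE Trans. Automat. Control 35 (1990).

[12] P. O. Vontobel, The Bethe permanent of a nonnegative matrix, IEEE Trans. Inform. Theory 59 (2013).

[13] C. D. Godsil, I. Gutman, On the matching polynomial of a graph, in: Algebraic Methods in Graph Theory, North-Holland, 1981.

[14] B. Lindström, On the vector representations of induced matroids, Bull. London Math. Soc. 5 (1973).

[15] H. Avron, C. Boutsidis, Faster subset selection for matrices and applications, SIAM J. Matrix Anal. Appl. 34 (2013).

[16] M. Krivelevich, Finding and using expanders in locally sparse graphs, SIAM J. Discrete Math. 32 (2018).

[17] R. M. Karp, The transitive closure of a random digraph, Random Structures Algorithms 1 (1990).

[18] M. Ajtai, J. Komlós, E. Szemerédi, The longest path in a random graph, Combinatorica 1 (1981).

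[19] M. Krivelevich, E. Lubetzky, B. Sudakov, Longest cycles in sparse random digraphs, Random Structures Algorithms 43 (2013).

[20] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008).

## Appendix A. Proof of Theorem 2

### A.1. Reduction to polynomials

Assume $\|A\|\le a\Delta$ and $\|B\|\le1$. Put $\ell=\lceil k/\sqrt\Delta\rceil$, $n=k+\ell$ and $Z_j=B^{\mathsf T}(A^{\mathsf T})^j$. For $x\in\mathbb R^N$ and $u\in[-1,1]$, let
$$y_x(u)=B^{\mathsf T}e^{A^{\mathsf T}t_fu/2}x=\sum_{j\ge0}c_j(2u)^jZ_jx.$$
Let $p_x$ be the truncation of $y_x$ at degree $n$, and let $\|\cdot\|_2$ be the norm of $L^2[-1,1]$.

We have $x^{\mathsf T}Wx=\frac{t_f}2\|y_{x'}\|_2^2$ with $x'=e^{A^{\mathsf T}t_f/2}x$. The singular values of $x\mapsto y_x$ therefore agree with the $s_i(A,B)$ up to factors $k^{O(1)}$, and it suffices to estimate them.

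The geometric mean of $j+1,\dots,i$ is at least $i/e$. This gives the first of the following estimates, and summing the tail of the series gives the second:
$$\frac{c_i}{c_j}\le\Big(\frac{e\,t_f}{4i}\Big)^{i-j}\quad(j<i),\qquad \|y_x-p_x\|_2\le c_ke^{-k\sqrt\Delta/2}\|x\|. \tag{4}$$

**Lemma 5.** *Let $p(u)=\sum_{j\le n}b_j(2u)^j$ be vector-valued, and let $\mathcal P_j$ be the vector polynomials of degree less than $j$. For $j\le n$,*
$$\|b_j\|\le e^{\varepsilon_kk}\Delta^{n-j}\|p\|_2,\qquad \operatorname{dist}_{L^2}(p,\mathcal P_j)\le e^{\varepsilon_kk}\Delta^{n-j}\max_{i\ge j}\|b_i\|.$$

*Proof.* We use $\binom nr\le\Delta^r(1+1/\Delta)^n\le\Delta^re^{\varepsilon_kk}$. Let $\mathsf C_i$ be the Chebyshev polynomials of the first kind.

The Chebyshev coefficients of $p$ have norm at most $2\sup\|p\|\le2(n+1)\|p\|_2$. The coefficient of $(2u)^{i-2r}$ in $\mathsf C_i$ has modulus at most $\binom{i-r}{r}\le\binom nr$. This gives the first inequality.

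For the second, substitute $(2u)^i=\sum_{r=0}^i\binom ir\mathsf C_{|i-2r|}(u)$. Terms of degree at least $j$ occur only when $i\ge j$ and $\min(r,i-r)\le(n-j)/2$. ∎

Note that $\Delta^{2\ell}=e^{\varepsilon_kk}$.

For the string in Remark 2, $Z_jx=x_{j+1}$ for $j<k$. Lemma 5 and (4) give $\|x\|\le e^{\varepsilon_kk}\|y_x\|_2/c_k$. The choice $y_x=\mathsf C_{k-1}$ attains this up to $e^{\varepsilon_kk}$. Since $X$ and $X^{-1}$ are bounded, the cost is $c_k^{-2}e^{\pm\varepsilon_kk}$.

### A.2. A window of Taylor coefficients

Let $\tau$ be the $(kM)$th singular value of $x\mapsto y_x$. We may assume $\tau\ge c_k\rho^k$. Restricting to the common kernel of $Z_0,\dots,Z_{k-2}$ shows that $\tau\le c_ke^{O(k\log\Delta)}$.

Put $j_0=k-\ell$ and
$$\varphi(j)=2\log\frac{c_i\rho^i}{\tau},\qquad i=\max(j,j_0).$$
The function $\varphi$ is concave and nonincreasing on the integers. By (4) and the upper bound on $\tau$, $\varphi(j_0)\ge0$.

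Take a $kM$-dimensional subspace on which $\|y_x\|_2\ge\tau\|x\|$. The condition $p_x\perp\mathcal P_{j_0}$ cuts out a subspace $U$ of it with $\dim U\ge\ell M$. For $x\in U$, (4) and Lemma 5 give
$$\frac\tau2\|x\|\le\|p_x\|_2\le e^{\varepsilon_kk}\max_{j_0\le j\le n}c_j\|Z_jx\|,$$
$$c_{j_0}\rho^{j_0-j}\|Z_jx\|\le e^{\varepsilon_kk}\|p_x\|_2\qquad(j<j_0).$$

Let $Q_j=\rho^{-2j}Z_j^{\mathsf T}Z_j$. Set $w_j=e^{\varphi(j)}$ for $j<j_0$, including negative $j$, and $w_j=\Gamma e^{\varphi(j)}$ for $j\ge j_0$. By the last two displays, we can choose $1\le\Gamma\le e^{\varepsilon_kk}$ so that, as quadratic forms on $U$,
$$\sum_{j=j_0}^nw_jQ_j\ \ge\ k\Big(I+\sum_{j=0}^{j_0-1}w_jQ_j\Big). \tag{5}$$

### A.3. Shifting the weights

Let $G(w)=\log\det(I+\sum_{j=0}^nw_jQ_j)$. By the Cauchy–Binet formula, the determinant is a polynomial with nonnegative coefficients and degree at most $M$ in each $w_j$. Hence $G$ is convex in $(\log w_j)_j$, and
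$$\pi_j:=\frac{\partial G}{\partial\log w_j}=\operatorname{tr}\Big[w_jQ_j\Big(I+\sum_iw_iQ_i\Big)^{-1}\Big]\in[0,M].$$
By (5) and the min–max principle, $\sum_{j\ge j_0}\pi_j\ge\ell Mk/(k+1)\ge(\ell-1)M$.

Let $w'_j=w_{j-m}$. We bound $G(w')-G(w)$ from both sides.

The differences $\varphi(j-m)-\varphi(j)$ are nonnegative and nondecreasing in $j$. Convexity therefore gives
$$\begin{aligned}G(w')-G(w)&\ge\sum_j\pi_j\log\frac{w'_j}{w_j}\ge M\sum_{j=j_0}^{k-2}\big[\varphi(j-m)-\varphi(j)\big]-mM\log\Gamma\\&\ge mM\big[\varphi(j_0)-\varphi(k-1-m)-\varepsilon_kk\big].\end{aligned} \tag{6}$$

For the other side, put $Y=(A/\rho)^m$ and $Q=\sum_{j=0}^nw_jQ_j$. Then
$$\sum_{j=0}^nw'_jQ_j\preceq e^{\varphi(j_0)}\sum_{j<m}Q_j+YQY^{\mathsf T}.$$
The first term on the right has rank at most $mM$ and norm at most $e^{\varphi(j_0)+\varepsilon_kk}$. For the second, let $E=\max(Y^{\mathsf T}Y,I)$, defined spectrally. Then
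$$\det(I+YQY^{\mathsf T})\le\det(I+EQ)\le\det E\,\det(I+Q).$$
Since $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices,
$$G(w')-G(w)\le mM\big[\varphi(j_0)+\varepsilon_kk\big]+2\sum_i\log^+\sigma_i(Y). \tag{7}$$

Compare (6) and (7). The terms $\varphi(j_0)$ cancel, and
$$-\varphi(k-1-m)=2\log\frac{\tau}{c_k\rho^k}+O(m\log k).$$
This proves the theorem. ∎

## Appendix B. Proofs of Lemmas 2–4

### B.1. Proof of Lemma 2

Let $\Lambda=\operatorname{diag}(d(v))$. By the Cauchy–Schwarz inequality, $A=\Lambda^{1/2}A'\Lambda^{1/2}$ with $\|A'\|\le a$. Hölder's inequality for Schatten norms and (C1) give, for every fixed $s$ and all $j\ge0$,
$$\|A^j\|_{\rm HS}\le a^j\Big(\sum_vd(v)^{2j}\Big)^{1/2}\le C_s\,j!\,(a/s)^j\sqrt N.$$
The same bound holds for $A^\circ$. Take $s=e^3at_f$. Summing the exponential series proves the two trace bounds.

The $s_i(A,B)$ are the singular values of $x\mapsto B^{\mathsf T}e^{A^{\mathsf T}t}x\in L^2[0,t_f]$. The Taylor terms of degree at least $k^2$ form an operator of Hilbert–Schmidt norm $O(e^{-3k^2}\sqrt N)$. At most $M/3$ of its singular values exceed $e^{-k^2}/2$, and the same is true for $A^\circ$.

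The remaining terms for $A$ and $A^\circ$ agree on the common kernel of the matrices $(A-A^\circ)^{\mathsf T}(A^{\circ\mathsf T})^j$, $j<k^2$. This kernel has codimension at most $k^{-3}N\le M/3$. Weyl's inequality completes the proof. ∎

### B.2. Proof of Lemma 3

Form the layered graph with vertices $(j,v)$, $0\le j\le n$. For each edge $e=(u,v)$ and each $j\ge1$, it has an edge $(j,u)\to(j-1,v)$ of weight $a_e$. The entries of $K$ are $\sqrt{w_j}$ times sums of path weights from $\{j\}\times D_j$ to layer $0$.

Replace each vertex by $q$ copies. Replace each edge of the layered graph by $a_e$ times an independent uniform signed $q\times q$ permutation matrix. Let $\tilde K$ be the resulting path matrix.

*The determinant is almost unchanged.* Fix $i$. The trace of $(\tilde K\tilde K^{\mathsf T})^i$ is a sum over closed walks of bounded length in the undirected layered graph. Each walk contributes its weight times the trace of the product of the signed permutations along it.

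The projection $(j,v)\mapsto v$ is injective on the edges at each vertex. So if a walk projects into a subtree of the network, it cancels completely by backtracking, and the product is the identity. By (C2), this covers all but $o(N)$ base points.

The norms of $K$ and $\tilde K$ are bounded independently of $N$ and $q$. Approximating $\log(1+t)$ by polynomials gives
$$\frac1q\log\det(I+\tilde K\tilde K^{\mathsf T})=\log\det(I+KK^{\mathsf T})+o(N), \tag{8}$$
uniformly in $q$ and in the signed permutations.

*Its expectation counts paths.* The determinant $\det(I+\tilde K\tilde K^{\mathsf T})$ is the sum of the squares of all minors of $\tilde K$. Lindström's lemma [14] states that a minor of the path matrix of an acyclic graph is the signed sum of the weights of the vertex-disjoint path families joining the corresponding sources and sinks. Averaging over the signs removes all cross terms. The expected determinant is thus the expected total squared weight of disjoint path families.

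Group the families by the numbers $qf_j(e)$ and $qz_j(v)$ of copies of each edge and source that they use. These numbers define a dynamic flow. Put $y_j=f_{j+1}^-+z_j$. The expected number of families of a given type is a product of three kinds of factors:

- At each vertex $(j,v)$, a multinomial coefficient assigns the $q$ copies to incoming edges, to the source, or to being unused.
- At each vertex with $j\ge1$, a multinomial coefficient assigns the $qy_j(v)$ used copies to outgoing edges.
- Each edge maps the chosen tails onto the chosen heads with probability $\binom{q}{qf_j(e)}^{-1}$.

For fixed $N$ there are polynomially many types in $q$. By Stirling's formula, as $q\to\infty$ along the factorials, $q^{-1}\log\mathbb E\det(I+\tilde K\tilde K^{\mathsf T})$ tends to the maximum over dynamic flows of
$$\sum_{j\ge1}\Big(\sum_e\big[f_j(e)\log a_e^2+\eta(f_j(e))\big]-\sum_v\eta(y_j(v))\Big)+\sum_{j,v}z_j(v)\log\frac{w_j}{z_j(v)}-\sum_v(1-y_0(v))\log(1-y_0(v)).$$
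Here $f_j^+=y_j$, and $f_{j+1}^-=y_j$ outside $D_j$. The expression therefore differs from the value of the dynamic flow by $O(N+\sum_j|D_j|)$, with an absolute constant. Combine this with (8). ∎

### B.3. Proof of Lemma 4

a) Put $\gamma=\delta^{C_0}/2$. Discard the edges at nodes of degree greater than $1/\delta$. By (C1) there are at most $\gamma N$ of them.

Start with $R=V_0$. Repeatedly remove a nonempty set $U\subset R$ with $|U|\le|R|/2$ that has fewer than $\gamma|U|$ edges to $R\setminus U$, or fewer than $\gamma|U|$ edges from it. Let $U^+$ and $U^-$ be the unions of the removed sets of the two kinds.

An edge from $U^+$ to $V_0\setminus U^+$ is counted at the step when the first of its endpoints is removed. Hence there are fewer than $\gamma N$ such edges. The same holds for the edges entering $U^-$.

If either union reached size $\delta N$, then at the first such step at least $(|V_0|-2\delta N)/2\ge\delta N$ nodes would remain. This contradicts (C3)a). So the final set $R_\delta$ misses at most $2\delta N$ nodes of $V_0$.

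Every $U\subset R_\delta$ has at least $\gamma\min(|U|,|R_\delta\setminus U|)$ edges to $R_\delta\setminus U$. By the max-flow min-cut theorem, $b$ can be routed with at most $\|b\|_\infty/\gamma$ on each edge. Take $C_1=C_0+2$.

b) Put $\kappa=1/(C_1+2)$, $\delta'=\delta^\kappa$ and $r=\lceil(\delta')^{-C_1-1}\rceil$. Set $f$ to zero on the edges incident to $F$, which removes mass $O(\delta N)$. Decompose the rest into weighted cycles and simple paths from surplus to deficit nodes. The paths have total weight $O(\delta N)$, and each node carries total weight at most one.

Consider a path that visits $R_{\delta'}$ at $v_1,\dots,v_p$. If $p\le2r$, discard it. Otherwise replace it by the average, over $1\le i\le r$, of its subpaths from $v_i$ to $v_{p+1-i}$.

The mass lost on edges with tails outside $R_{\delta'}$ is at most $2\delta'N$. The mass lost on other edges is $O(r\delta N)=O(\delta'N)$. The imbalance is now supported on $R_{\delta'}$ and bounded by $1/r$. By a), it is cancelled by a flow carrying at most $\delta'$ at each node. Add this flow and divide by $1+\delta'$.

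c) Telescoping gives $|\bar f^+-\bar f^-|\le2N/m$. Let $r=\lfloor\sqrt m\rfloor$. For $r<j\le m-r$, both endpoints of every edge used by $f_j$ are midpoints of directed walks of length $2r$. By (C3)b), restricting $\bar f$ to $V_0$ changes it by at most $\varepsilon_kN$. Apply b) with $F=\emptyset$. ∎

## Appendix C. Proof of Theorem 3

Walks between nodes of $V_0$ stay in $V_0$. Hence $W_{V_0V_0}$ is the Gramian of the network induced on $V_0$. Let $A_0$ be the matrix of that network after the high-degree edges are deleted. By interlacing and Lemma 2, it suffices to prove the stated bound for $s_{T+2M}(A_0,B)$.

Put $k'=k+\lceil k/\Delta^2\rceil$ and $n_j=M(k'-j)$. For $h=O(k)$, define
$$w_j=e^h\Delta^{k'-j},\qquad K_h=\big[\sqrt{w_j}\,A_0^jB\big]_{0\le j<k'},\qquad G(h)=\log\det(I+K_hK_h^{\mathsf T}),$$
$$\Phi(h)=\sum_{j=1}^{k'-1}\Psi(n_j)+M\sum_{j=0}^{k'-1}\log w_j.$$
By Lemma 3, $G(h)$ is the maximum value of a dynamic flow up to $O(N)$. We compare $G$ with $\Phi$ from both sides, and then count singular values.

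### C.1. Lower bound on $G$

We claim that
$$G(h)\ge\Phi(h)-O(kN/\Delta^5). \tag{9}$$
We construct a dynamic flow in which the drivers inject at almost full rate, while the flow stays close to an optimal circulation of its current mass. Put
$$\nu=\frac1{4C_1+2},\qquad L=\lfloor k^{1-\nu}\rfloor,\qquad P=\lceil\Delta^{10}\rceil.$$

*Feeding flow.* Let $F$ consist of the first $L$ nodes of each control path, so $|F|\le k^{-\nu}N$. Let $f^F$ carry $1-i/L$ on the $i$th edge of each path, for $1\le i<L$. Its outflow minus inflow is $\mathbf 1_D-\mathbf 1_F/L$.

*Circulations.* For $0\le i\le P$, take an optimizer for $\Psi(in_0/P)$, restrict it to $V_0$, and apply Lemma 4b) with the set $F$. This gives a circulation $f^{(i)}$ within $O(k^{-c}N)$ of the optimizer, carrying at most $k^{-c}$ at each node of $F$.

Let $\hat f(t)$, $0\le t\le n_0$, interpolate linearly between the values $\hat f(in_0/P)=f^{(i)}$. By concavity and (2),
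$$H(\hat f(t))\ge\Psi(t)-O(N/\Delta^5). \tag{10}$$

*Routing.* For the $i$th interpolation interval, put
$$b^{(i)}=\frac{\mathbf 1_F}{L}-\frac P{k'}\big[(f^{(i)})^+-(f^{(i-1)})^+\big].$$
This function is $O(k^{\nu-1})$ at each node, and its sum is $O(k^{-1-c}N)$. Restrict it to $R_\delta$ with $\delta=k^{-2\nu}$, and subtract its mean there. This changes it by $O(k^{-1-c}N)$ in $\ell^1$. By Lemma 4a) and the choice of $\nu$, the result is the imbalance of a flow $r^{(i)}$ carrying $O(k^{-1/2})$ at each node.

*Assembly.* If $n_j$ lies in the $i$th interval, set
$$f_j=(1-k^{-c})\big(\hat f(n_j)+f^F+r^{(i)}\big),\qquad z_j=(1-k^{-c})\mathbf 1_D.$$
For $c$ small enough, all capacity constraints hold.

When $n_j$ and $n_{j+1}$ lie in the same interval and $j<k'-1$,
$$f_j^+-f_{j+1}^--z_j=(1-k^{-c})\big[(r^{(i)})^+-(r^{(i)})^--b^{(i)}\big],$$
which has norm $O(k^{-1-c}N)$. In each of the other $O(P)$ layers, the conservation error is $O(k^{-c}N)$. Setting the flow to zero on the deleted high-degree edges adds a total error of $O(k^{-4}N)$. The total error over all layers is therefore $O(k^{-c}N)$.

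Decompose the flow in the acyclic layered graph into paths. Remove those that start or end at a violation of conservation. Their total weight is $O(k^{-c}N)$, and what remains is an exact dynamic flow for $A_0$. It satisfies
$$|f_j-\hat f(n_j)|=O(k^{-c}N)\ \text{ for all }j,\qquad \sum_j(M-|z_j|)=O(k^{-c}N).$$
Since $|\log w_j|=O(k\log\Delta)$, (2) and (10) prove (9).

### C.2. Upper bound on $G$

Take any dynamic flow for $K_h$. Split its layers into consecutive blocks of between $\sqrt k$ and $3\sqrt k$ layers. The average flow of a block has imbalance $O(N/\sqrt k)$, and the masses within a block differ by $O(N/\sqrt k)$. Concavity, Lemma 4b) and (2) give
$$\sum_jH(f_j)\le\sum_j\Psi(|f_j|)+O(k^{1-c}N).$$

Let $d_i=M-|z_i|\ge0$, so that $|f_j|=n_j-\sum_{i\ge j}d_i$. Every supergradient of $\Psi$ at $n_j$ is at least $(\Psi(n_{j-1})-\Psi(n_j))/M$. The value of the dynamic flow is therefore at most
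$$\Phi(h)-\sum_id_i\Big[\log w_i+\frac{\Psi(n_0)-\Psi(n_i)}M\Big]+O(k^{1-c}N).$$

By (2), for a suitable constant $C$,
$$\frac{\Psi(n_i)}M\le O\big(\sqrt{k(k'-i)}\big)\le(k'-i)\log\Delta+\frac{Ck}{\log\Delta}.$$
All the brackets are thus nonnegative at $h_0=-\Psi(n_0)/M+Ck/\log\Delta$. Hence
$$G(h_0)\le\Phi(h_0)+O(k^{1-c}N). \tag{11}$$

### C.3. Counting singular values

Let $h_1=h_0+k/\Delta$. By (9) and (11),
$$G(h_1)-G(h_0)\ge Mk'\cdot\frac k\Delta-O(kN/\Delta^5).$$
Each of the $Mk'$ singular values of $K_{h_1}$ contributes at most $k/\Delta$ to the left side. One that is at most $1$ contributes at most $\log2$. So only $O(N/\Delta^4)$ singular values are at most $1$. Since $M(k'-k)\ge T/\Delta^2$, at least $T+2M$ of them exceed $1$.

We now return to continuous time, using Appendix A.1 for $A_0$. Put $\tau=c_{k'}e^{-h_1/2-\varepsilon'_kk}$, where $\varepsilon'_k\to0$ sufficiently slowly. If $\|y_x\|_2\le\tau\|x\|$, then (4) and Lemma 5 give, for every $j<k'$,
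$$\sqrt{w_j}\,\|Z_jx\|\le e^{(\varepsilon_k-\varepsilon'_k)k}\,\frac{c_{k'}}{c_j}\,\Delta^{3(k'-j)/2}\|x\|\le\frac{\|x\|}{k'}.$$
Hence $\|K_{h_1}^{\mathsf T}x\|\le\|x\|$. By the min–max principle, at least $T+2M$ singular values of $x\mapsto y_x$ exceed $\tau$.

Finally, $\log(c_{k'}/c_k)=O(k/\Delta)$, and $|\Psi(n_0)-\Psi(T)|=O(N/\Delta)$ by (2). Thus
$$\log\tau\ge\log c_k+\frac{\Psi(T)}{2M}-\varepsilon_kk.\qquad∎$$

## Appendix D. Proof of Theorem 4

All assertions below hold with high probability. Conditions (C1) and (C2) follow from standard first and second moment estimates.

Let $\vartheta>0$ solve $\vartheta=1-e^{-\mu\vartheta}$. By [17], the largest strongly connected component $V_0$ has $(\vartheta^2+o(1))N$ nodes, and $(\vartheta+o(1))N$ nodes are reachable from it. The in- and out-neighbourhoods of a node converge to independent Poisson($\mu$) branching processes. The limiting density of midpoints of walks of length $2r$ therefore decreases to $\vartheta^2$. These midpoints include $V_0$, which proves (C3)b).

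For (C3)a), fix a small $\delta$. We need three facts.

*(i) Most nodes of $V_0$ have large out-neighbourhoods.* Let $Y_r$ be the size of generation $r$ of the branching process, and let $\phi_r$ be its generating function. Then
$$\mathbb P(0<Y_r<\delta^{-3})\le4\big[\phi_r(1-\delta^3)-\phi_r(0)\big].$$
The fixed point $1$ of $\phi_1$ is repelling, and the fixed point $1-\vartheta$ is attracting. So the right side is at most $\delta/4$ for some $r=O(\log(1/\delta))$. Hence all but $\delta N/2$ nodes of $V_0$ reach at least $\delta^{-3}$ nodes within $r$ steps.

*(ii) Small sets are reached quickly from few nodes.* The squared sizes of the in-neighbourhoods of radius $r$ sum to at most $\delta^{-C_2}N$, for some $C_2=C_2(\mu)$. Put $\zeta=\delta^{C_2+3}$. By the Cauchy–Schwarz inequality, any set of at most $2\zeta N$ nodes is reached within $r$ steps from fewer than $\delta N/2$ nodes.

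*(iii) Reachable sets do not have intermediate size.* For all disjoint node sets $Q,Z$ of size at most $\delta^3\zeta N+1$, the number $s$ of nodes reachable from $Q$ while avoiding $Z$ lies outside $[\zeta N,(\vartheta-\delta/2)N]$.

To prove (iii), fix $Q$ and $Z$ and explore one node at a time. The probability of stopping at exactly $s$ nodes is at most
$$\mathbb P\big[\operatorname{Bin}\big(N-|Q|-|Z|,\ 1-(1-\mu/N)^s\big)\le s\big].$$
In the stated interval the mean is at least $(1+c\delta)s$. By Chernoff's bound, the probability is at most $e^{-c\delta^2\zeta N}$. There are only $\exp(O(\delta^3\zeta\log(1/\delta))N)$ choices of $Q$ and $Z$, so a union bound proves (iii).

Now suppose that $V_0=U_1\sqcup U_2$, with both parts of size at least $\delta N$ and fewer than $\delta^3\zeta N$ edges from $U_1$ to $U_2$. Let $Z$ be the set of heads of these edges.

Build $Q\subseteq U_1$ greedily. While fewer than $\zeta N$ nodes are reachable from $Q$ avoiding $Z$, facts (i) and (ii) provide a node of $U_1$ whose out-neighbourhood of radius $r$ has at least $\delta^{-3}$ nodes and avoids both $Z$ and all nodes reached so far. Add it to $Q$. The process ends with $|Q|\le\delta^3\zeta N+1$ and $s\ge\zeta N$.

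Every path from $U_1$ to $U_2$ stays in $V_0$, and so meets $Z$. Hence $s\le(\vartheta-\delta+o(1))N$, which contradicts (iii). Thus (C3)a) holds with $C_0=\max(C_2+6,\,2/\vartheta^2)$. ∎
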